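# A SHORT PROOF OF THE WANG–YU ERROR ESTIMATE FOR OPTIMAL CONTROL OF THE HEAT EQUATION WITH STATE AND CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yu studied a linear-quadratic control problem for the heat equation in which the values of the control and the final state are confined to balls of $L^2(\Omega)$. For linear finite elements, backward Euler steps and piecewise constant controls, they proved that the squared $L^2$ error of the optimal control is $O(h^2+\tau)$. We derive this estimate from convexity and one error inequality in a discrete $H^{-1}$ norm. The proof uses no maximum principle, multiplier, semi-discrete problem or regularity of optimal controls. As in their theorem, the domain is smooth, convex and of dimension at most three, the meshes resolve the control region, the target lies in $H^1(0,T;L^2(\Omega))$, and a Slater condition holds. The initial state need only lie in $H_0^1(\Omega)$, and the meshes need only be shape regular.

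**Key Words.** Heat equation, optimal control, terminal state constraint, Slater condition, finite elements, negative norm estimate.

## 1. Introduction

This paper concerns the discretization of the following control problem. Fix $T>0$, a bounded convex domain $\Omega\subset\mathbb R^d$, $d\le 3$, with smooth boundary, and an open set $\omega\subset\Omega$ with characteristic function $\chi_\omega$. Put $Q=\Omega\times(0,T)$. The norms of $L^2(\Omega)$, $H^s(\Omega)$ and $L^2(Q)$ are written $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_Q$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. The data are
$$y_0\in H_0^1(\Omega),\qquad y_d\in H^1(0,T;L^2(\Omega)).$$
A control $u$ in the set
$$\mathcal K=\{u\in L^2(Q)\,;\ \|u(t)\|\le 1\text{ for a.e. }t\}$$
determines a state $y=y(u)$ through
$$\partial_ty-\Delta y=\chi_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}$$
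With
$$F(u)=\tfrac12\|y(u)-y_d\|_Q^2,\qquad g(u)=\|y(u)(T)\|^2-1,$$
the problem is
$$(P)\qquad \text{minimize } J(u)=F(u)+\tfrac12\|u\|_Q^2\quad\text{subject to } u\in\mathcal K,\ \ g(u)\le 0 .$$
The Slater condition is assumed throughout:

**(A)** *Some $u_0\in\mathcal K$ satisfies $\gamma:=-g(u_0)>0$.*

Note that $\gamma\le1$. Let $\bar u$ solve $(P)$, and let $\bar U$ solve the fully discrete problem $(P_{h\tau})$ of Section 3, with mesh size $h$ and time step $\tau$. The main result of Wang and Yu [13, Theorem 6.2] is that
$$\|\bar u-\bar U\|_Q^2\le C(h^2+\tau) \tag{1.2}$$
for all small $h$ and $\tau$, provided also that $y_0\in H^2(\Omega)$ and that the meshes are quasi-uniform. We prove (1.2) without these two extra hypotheses.

The argument of [13] is the only earlier proof of this theorem known to us. It passes through a semi-discrete problem and derives Pontryagin's principle for all three problems. It then bounds the multipliers in $H_0^1(\Omega)$, represents the optimal controls by adjoint states, and deduces their regularity in time. None of these steps is needed below, and we do not treat the semi-discrete problem.

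We compare costs instead. Each of $\bar u$ and $\bar U$ is made admissible for the other problem by moving it slightly towards a Slater point. This device is old: see Falk [5], Alt and Mackenroth [1] and Meyer [9]. Wang and Yu remark that the approach of [1] gives only the order $h^{1/2}$ for the spatial error in $(P)$. Two observations allow a comparison of costs to reach the full order.

First, it suffices to approximate the number $\|y(T)\|^2$, rather than the function $y(T)$ in $L^2(\Omega)$. The exact and discrete final states are bounded in $H^1_0(\Omega)$, so an error bound of $H^{-1}$ type is enough. Such a bound requires no smoothness of the control. Second, replacing $\bar u$ by its piecewise constant projection $\Pi\bar u$ costs only $h\|\bar u-\Pi\bar u\|_Q$. This is at most $h\|\bar u-\bar U\|_Q$, which can be absorbed into the left side of (1.2).

The negative norm bound is obtained by testing with the inverse of the discrete Laplacian, a technique found in Bramble, Schatz, Thomée and Wahlbin [3] and in [10]. The closest later work is that of Bonifacius, Pieper and Vexler [2] on time-optimal control with box constraints. They also describe a terminal ball by the squared norm, exploit the fact that its gradient lies in $H_0^1(\Omega)$, and use quadratic growth of the cost. For their problem they reach higher orders, up to logarithms, by means of first and second order optimality conditions. For linear state constraints imposed at every time, the control error is of order $h+\tau^{1/2}$ up to a logarithm [7, 8]. Terminal sets with empty interior are treated by penalization in [12].

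Section 2 records two facts about $(P)$. Section 3 introduces $(P_{h\tau})$ and compares its cost and constraint with those of $(P)$. Section 4 proves (1.2), with explicit dependence on $\gamma$. Section 5 applies that dependence to null controls. The proof of (1.2) quotes only textbook facts: parabolic regularity, the error of the Ritz projection, and Poincaré's inequalities.

## 2. Two properties of the problem $(P)$

The letters $C$, $C_1$ and $c$ denote positive constants that depend only on $\Omega$, $T$, $y_0$, $y_d$ and the shape regularity of the meshes. In particular, they are independent of $h$, $\tau$, $\gamma$ and the controls.

By parabolic regularity [4, §§5.9.2, 7.1.3], $u\mapsto y(u)$ is a continuous affine map from $L^2(Q)$ into
$$C([0,T];H_0^1(\Omega))\cap L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)).$$
Since $\|u\|_Q\le\sqrt T$ on $\mathcal K$, every state $y=y(u)$ with $u\in\mathcal K$ satisfies
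$$\|y(T)\|_1+\|y\|_{L^2(0,T;H^2(\Omega))}+\|\partial_ty\|_Q\le C. \tag{2.1}$$

**Lemma 2.1.** *There is exactly one solution $\bar u$ of $(P)$, and*
$$\tfrac12\|v-\bar u\|_Q^2\le J(v)-J(\bar u)\qquad\text{for all } v\in\mathcal K \text{ with } g(v)\le0. \tag{2.2}$$

*Proof.* The admissible set is nonempty, bounded, closed and convex, and $J$ is continuous and convex. Hence a minimizer $\bar u$ exists. The quadratic polynomial $s\mapsto J(\bar u+s(v-\bar u))$ has nonnegative slope at $0$, and its coefficient of $s^2$ is at least $\frac12\|v-\bar u\|_Q^2$. Taking $s=1$ gives (2.2), and with it uniqueness. □

## 3. The fully discrete problem $(P_{h\tau})$

Let $\mathcal T^h$ be conforming simplicial meshes in $\bar\Omega$ with largest element diameter $h$. Let $\Omega_h$ be the interior of the union of the elements. We assume the following.

(i) The meshes are shape regular: the ratio of the diameter of an element to its inradius is uniformly bounded.

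(ii) Every vertex on $\partial\Omega_h$ lies on $\partial\Omega$.

(iii) Up to a null set, $\omega$ is a union of elements.

These are the hypotheses of [13] with quasi-uniformity removed.

Let $V^h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$, and put $a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$. Let $P_h$ and $R_h$ be the orthogonal projections onto $V^h$ for $(\cdot,\cdot)$ and $a(\cdot,\cdot)$, respectively. Let $\Pi_hv$ equal the mean of $v$ on each element and $0$ outside $\Omega_h$. We use the standard estimates
$$\|v-R_hv\|\le Ch^s\|v\|_s,\qquad v\in H^s(\Omega)\cap H_0^1(\Omega),\quad s=1,2, \tag{3.1}$$
$$\|v-\Pi_hv\|_{L^2(\Omega_h)}\le Ch\|\nabla v\|,\qquad v\in H^1(\Omega). \tag{3.2}$$
Neither requires quasi-uniformity. Estimate (3.1) is the Aubin–Nitsche bound [10, Chapter 1]. It rests on nodal interpolation in $\Omega_h$ and on the inequality $\|\nabla v\|_{L^2(\Omega\setminus\Omega_h)}\le Ch\|v\|_2$, which holds because $\Omega\setminus\Omega_h$ lies in a boundary strip of width $O(h^2)$. Estimate (3.2) is Poincaré's inequality on each element [6, (7.45)].

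Put $\tau=T/N$, $t_i=i\tau$ and $I_i=(t_{i-1},t_i]$. We identify a sequence $(W^1,\dots,W^N)$ with the step function $W$ equal to $W^i$ on $I_i$. For $f\in H^1(0,T;L^2(\Omega))$, let $\hat f$ be the step function with values $f(t_i)$. Writing $f(t_i)-f(t)$ as the integral of $\partial_tf$ gives
$$\|f-\hat f\|_Q\le\tau\|\partial_tf\|_Q. \tag{3.3}$$

Let $X^{h\tau}$ be the space of step functions with values in the range of $\Pi_h$, and put $\mathcal K^{h\tau}=\mathcal K\cap X^{h\tau}$. The orthogonal projection $\Pi$ of $L^2(Q)$ onto $X^{h\tau}$ is given by
$$(\Pi u)^i=\frac1\tau\int_{I_i}\Pi_hu(t)\,dt,$$
so it maps $\mathcal K$ into $\mathcal K^{h\tau}$.

For $U\in\mathcal K^{h\tau}$, the discrete state $Y=Y(U)$ has values $Y^i\in V^h$ determined by $Y^0=P_hy_0$ and
$$(Y^i-Y^{i-1},v_h)+\tau a(Y^i,v_h)=\tau(\chi_\omega U^i,v_h),\qquad v_h\in V^h,\quad 1\le i\le N. \tag{3.4}$$
With
$$F_{h\tau}(U)=\tfrac12\|Y(U)-\hat y_d\|_Q^2,\qquad g_{h\tau}(U)=\|Y^N(U)\|^2-1,$$
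the fully discrete problem of [13] is
$$(P_{h\tau})\qquad\text{minimize } J_{h\tau}(U)=F_{h\tau}(U)+\tfrac12\|U\|_Q^2\quad\text{subject to } U\in\mathcal K^{h\tau},\ \ g_{h\tau}(U)\le0 .$$

We shall repeatedly use the inequality $2\langle p-q,p\rangle\ge|p|^2-|q|^2$, valid for any inner product.

**Lemma 3.1.** *If $U\in\mathcal K^{h\tau}$ and $Y=Y(U)$, then $\|Y\|_Q+\|\nabla Y^N\|\le C$.*

*Proof.* Take $v_h=2Y^i$ and $v_h=2(Y^i-Y^{i-1})$ in (3.4). Since $\|U^i\|\le1$, the inequalities of Poincaré and Young give, respectively,
$$\|Y^i\|^2+\tau\|\nabla Y^i\|^2\le\|Y^{i-1}\|^2+C\tau,\qquad \|\nabla Y^i\|^2\le\|\nabla Y^{i-1}\|^2+\tau .$$
Summing the first yields $\tau\sum_{i=1}^N\|\nabla Y^i\|^2\le C$, and hence $\|Y\|_Q\le C$. The second yields $\|\nabla Y^N\|^2\le\|\nabla Y^i\|^2+T$ for each $i$. Averaging over $i=1,\dots,N$ bounds $\|\nabla Y^N\|$. □

The next proposition is the only discretization estimate for the heat equation that we need. It holds for every control in $\mathcal K$.

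**Proposition 3.1.** *For $u\in\mathcal K$, put $\delta(u)=h^2+\tau+h\|u-\Pi u\|_Q$. Then*
$$|F(u)-F_{h\tau}(\Pi u)|+|g(u)-g_{h\tau}(\Pi u)|\le C_1\delta(u). \tag{3.5}$$

*Proof.* Write $U=\Pi u$, $y=y(u)$, $Y=Y(U)$, $\delta=\delta(u)$ and $e^i=y(t_i)-Y^i$. Define $z^i\in V^h$ by
$$a(z^i,v_h)=(e^i,v_h),\qquad v_h\in V^h. \tag{3.6}$$
Then $\|\nabla z^i\|\le C\|e^i\|$. Also $z^0=0$, because $e^0=y_0-P_hy_0$ is orthogonal to $V^h$.

Test (1.1) with $z^i$, integrate over $I_i$, and subtract (3.4):
$$(e^i-e^{i-1},z^i)+\int_{I_i}a(y(t)-Y^i,z^i)\,dt=\int_{I_i}(u-U,\chi_\omega z^i)\,dt. \tag{3.7}$$
By (3.6) and the definition of $R_h$, the terms on the left satisfy
$$(e^i-e^{i-1},z^i)=a(z^i-z^{i-1},z^i)\ge\tfrac12\|\nabla z^i\|^2-\tfrac12\|\nabla z^{i-1}\|^2,$$
$$a(y(t)-Y^i,z^i)=(R_hy(t)-Y^i,e^i)\ge\|e^i\|^2-\|y(t_i)-R_hy(t)\|\,\|e^i\|.$$
By (iii), the function equal to $\chi_\omega\Pi_hz^i$ on $I_i$ and to $0$ at other times lies in $X^{h\tau}$. It is therefore orthogonal to $u-U$. Using (3.2), we see that the right side of (3.7) equals
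$$\int_{I_i}\big(u-U,\chi_\omega(z^i-\Pi_hz^i)\big)\,dt\le Ch\|e^i\|\int_{I_i}\|u-U\|\,dt .$$
With $r(t)=\|\hat y(t)-R_hy(t)\|+Ch\|u(t)-U(t)\|$, we have shown that
$$\|\nabla z^i\|^2-\|\nabla z^{i-1}\|^2+2\tau\|e^i\|^2\le2\|e^i\|\int_{I_i}r\,dt\le\tau\|e^i\|^2+\int_{I_i}r^2\,dt .$$
By (3.3), (3.1) and (2.1),
$$\|r\|_{L^2(0,T)}\le\|\hat y-y\|_Q+\|y-R_hy\|_Q+Ch\|u-U\|_Q\le C\delta .$$
Summing over $i$ therefore gives
$$\|\nabla z^N\|^2+\|\hat y-Y\|_Q^2\le C\delta^2. \tag{3.8}$$

The functions $y-y_d$ and $Y-\hat y_d$ are bounded in $L^2(Q)$, by (2.1) and Lemma 3.1. Their distance is at most $C\delta$, by (3.8) and (3.3). Hence $|F(u)-F_{h\tau}(U)|\le C\delta$.

For the constraint, (3.6) and (3.8) give
$$|(e^N,v_h)|\le C\delta\|\nabla v_h\|,\qquad v_h\in V^h.$$
Both $R_hy(T)$ and $Y^N$ are bounded in $H_0^1(\Omega)$, again by (2.1) and Lemma 3.1. Using (3.1) with $s=1$, we obtain
$$\|e^N\|^2=(e^N,y(T)-R_hy(T))+(e^N,R_hy(T)-Y^N)\le Ch\|e^N\|+C\delta .$$
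Since $h^2\le\delta$, it follows that $\|e^N\|^2\le C\delta$. Consequently
$$|g(u)-g_{h\tau}(U)|=\big|\,\|e^N\|^2+2(e^N,Y^N)\big|\le C\delta. \qquad\square$$

## 4. Error estimate between the solutions of $(P)$ and $(P_{h\tau})$

**Theorem 4.1.** *Let $y_0\in H_0^1(\Omega)$ and $y_d\in H^1(0,T;L^2(\Omega))$, and assume (A) and (i)–(iii). There are constants $c,C>0$ such that, whenever $h+\tau\le c\gamma$, the problem $(P_{h\tau})$ has exactly one solution $\bar U=(\bar U^1,\dots,\bar U^N)$, and*
$$\sum_{i=1}^N\int_{t_{i-1}}^{t_i}\|\bar u(t)-\bar U^i\|^2dt\le C\Big(\frac{h^2}{\gamma^2}+\frac{\tau}{\gamma}\Big). \tag{4.1}$$
*In particular, (1.2) holds for all $h,\tau\le c\gamma/2$, with the constant $C\gamma^{-2}$.*

*Proof.* For all $u\in\mathcal K$ we have $\delta(u)\le h^2+\tau+h\sqrt T\le C(h+\tau)$. Choose $c$ so that $h+\tau\le c\gamma$ implies $C_1\delta(u)\le\gamma/2$ on $\mathcal K$. Then (3.5) and (A) give
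$$g_{h\tau}(\Pi u_0)\le-\gamma/2 .$$
Thus $(P_{h\tau})$ minimizes a strictly convex quadratic function over a nonempty compact convex set, and it has exactly one solution $\bar U$.

Put $\delta=\delta(\bar u)$ and $\theta=2C_1\delta/\gamma\in(0,1]$. Since $\Pi\bar U=\bar U$, we have $\delta(\bar U)=h^2+\tau\le\delta$. Define
$$v=(1-\theta)\bar U+\theta u_0\in\mathcal K,\qquad V=(1-\theta)\Pi\bar u+\theta\,\Pi u_0\in\mathcal K^{h\tau}.$$
By (3.5), both $g(\bar U)$ and $g_{h\tau}(\Pi\bar u)$ are at most $C_1\delta$. Convexity then gives
$$g(v)\le C_1\delta-\theta\gamma\le0,\qquad g_{h\tau}(V)\le C_1\delta-\theta\gamma/2=0 .$$
So $v$ is admissible for $(P)$, and $V$ is admissible for $(P_{h\tau})$.

By (2.1) and Lemma 3.1, we have $0\le J\le C$ on $\mathcal K$ and $0\le J_{h\tau}\le C$ on $\mathcal K^{h\tau}$. Moreover $C_1\delta\le\theta$. Therefore
$$
\begin{aligned}
J(v)&\le J(\bar U)+C\theta &&\text{by convexity,}\\
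&\le J_{h\tau}(\bar U)+C\theta &&\text{by (3.5) with } u=\bar U,\\
&\le J_{h\tau}(V)+C\theta &&\text{by optimality of } \bar U,\\
&\le J_{h\tau}(\Pi\bar u)+C\theta &&\text{by convexity,}\\
&\le J(\bar u)+C\theta &&\text{by (3.5) and } \|\Pi\bar u\|_Q\le\|\bar u\|_Q .
\end{aligned}
$$
Lemma 2.1 now gives $\|v-\bar u\|_Q^2\le C\theta$. Also $\|v-\bar U\|_Q\le2\sqrt T\,\theta$. Hence $E=\|\bar u-\bar U\|_Q$ satisfies $E^2\le C\theta$.

Finally, $\Pi\bar u$ is the point of $X^{h\tau}$ nearest to $\bar u$, and $\bar U\in X^{h\tau}$. Thus $\|\bar u-\Pi\bar u\|_Q\le E$, and
$$E^2\le\frac C\gamma\,(h^2+\tau+hE)\le\frac C\gamma\,(h^2+\tau)+\frac{C^2h^2}{2\gamma^2}+\frac12E^2 .$$
Since $\gamma\le1$, this proves (4.1). □

## 5. An application to null controls of the heat equation

Suppose that some $u_0\in\mathcal K$ satisfies $y(u_0)(T)=0$. For nonempty $\omega$, this holds whenever $L\|y_0\|\le1$, where $L=L(\Omega,\omega,T)$ is the cost of null controllability by controls in $L^\infty(0,T;L^2(\Omega))$; see [11]. The setting of [13, Section 7] reduces to this case by scaling.

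For $0\le\varepsilon\le1$, let $(P^\varepsilon)$ and $(P^\varepsilon_{h\tau})$ be our two problems with the terminal constraints $\|y(T)\|^2\le\varepsilon$ and $\|Y^N\|^2\le\varepsilon$. The proof of Lemma 2.1 applies to $(P^\varepsilon)$. Call its solution $\bar u^\varepsilon$, so that $\bar u^0$ is the null control of least cost in $\mathcal K$. In [13, Theorem 7.2], the discretization constant depends on the terminal radius in an unspecified way. Estimate (4.1) lets us tie the radius to the mesh.

**Corollary 5.1.** *Let $y_0$, $y_d$ and the meshes be as in Theorem 4.1, and suppose that $y(u_0)(T)=0$ for some $u_0\in\mathcal K$. Put $\varepsilon=(h+\tau)^{1/2}$. For small $h+\tau$, the problem $(P^\varepsilon_{h\tau})$ has exactly one solution $\bar U^\varepsilon$, and $\bar U^\varepsilon\to\bar u^0$ in $L^2(Q)$ as $h+\tau\to0$.*

*Proof.* Replacing $1$ by $\varepsilon$ in $g$ and $g_{h\tau}$ leaves (3.5) unchanged. So Theorem 4.1 applies with $\gamma=\varepsilon$ and the same constants. For $\varepsilon\le\min\{c,1\}$, it gives existence, uniqueness and $\|\bar u^\varepsilon-\bar U^\varepsilon\|_Q^2\le C\varepsilon$.

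It remains to show that $\bar u^\varepsilon\to\bar u^0$. For $0\le\eta\le\varepsilon$, inequality (2.2) for $(P^\varepsilon)$ gives
$$\tfrac12\|\bar u^\eta-\bar u^\varepsilon\|_Q^2\le J(\bar u^\eta)-J(\bar u^\varepsilon).$$
As $\varepsilon\downarrow0$, the values $J(\bar u^\varepsilon)$ therefore increase to a limit not exceeding $J(\bar u^0)$, and the controls $\bar u^\varepsilon$ form a Cauchy family. Their limit is admissible for $(P^0)$ and has cost at most $J(\bar u^0)$. By uniqueness, it equals $\bar u^0$. □

## References

[1] W. Alt and U. Mackenroth, Convergence of finite element approximations to state constrained convex parabolic boundary control problems, SIAM J. Control Optim., 27 (1989) 718–736.

[2] L. Bonifacius, K. Pieper and B. Vexler, A priori error estimates for space-time finite element discretization of parabolic time-optimal control problems, arXiv:1802.00611.

[3] J. H. Bramble, A. H. Schatz, V. Thomée and L. B. Wahlbin, Some convergence estimates for semidiscrete Galerkin type approximations for parabolic equations, SIAM J. Numer. Anal., 14 (1977) 218–241.

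[4] L. C. Evans, Partial Differential Equations, AMS, Providence, RI, 1998.

[5] R. S. Falk, Approximation of a class of optimal control problems with order of convergence estimates, J. Math. Anal. Appl., 44 (1973) 28–47.

[6] D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[7] D. Leykekhman, B. Vexler and J. Wagner, A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time, arXiv:2407.20702.

[8] D. Meidner, R. Rannacher and B. Vexler, A priori error estimates for finite element discretizations of parabolic optimization problems with pointwise state constraints in time, SIAM J. Control Optim., 49 (2011) 1961–1997.

[9] C. Meyer, Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints, Control Cybernet., 37 (2008) 51–83.

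[10] V. Thomée, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.

[11] G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, SIAM J. Control Optim., 47 (2008) 1701–1720.

[12] G. Wang and L. Wang, Finite element approximations of optimal controls for the heat equation with end-point state constraints, Int. J. Numer. Anal. Model., 9 (2012) 844–875.

[13] G. Wang and X. Yu, Error estimates for an optimal control problem governed by the heat equation with state and control constraints, Int. J. Numer. Anal. Model., 7 (2010) 30–65.
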